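# The optimal learning transient in tests of local realism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction-based-ratio (PBR) protocol rejects local realism without a predetermined Bell inequality, but its log-$p$-value falls behind the ideal one while it learns the source. We determine how large this offset must be when there are many settings. For $N$ parties with $m$ settings each and $n$ trials, with $n/m$ fixed and $m$ large, the smallest offset that a valid protocol can guarantee for quantum sources of unrestricted dimension has order $\sqrt{nm}$. An unknown source of statistical strength $S$ therefore requires order $m/S^2$ trials, although there are $m^N$ setting combinations. With a large multiple of this number, one PBR protocol collects half of the ideal log-$p$-value. With a small multiple, every valid protocol has sources on which its expected log-$p$-value stays bounded. The upper bound derives from information causality. The square-root law fails if the parties have boxes that exceed Tsirelson's bound by any amount.

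## I. Introduction

In a test of local realism (LR), separated parties repeatedly choose random measurement settings and record their outcomes [1]. The evidence against LR is summarized by a $p$-value. For independent trials with a common distribution $q$, the best growth rate of the log-$p$-value $\ln(1/p)$ is the statistical strength $S_q$ [2]. Zhang, Glancy and Knill [3] showed that this rate can be reached without knowing $q$ or choosing a Bell inequality. Their prediction-based-ratio (PBR) protocol predicts each trial from the preceding ones and converts the prediction into an inequality. It is valid against LR models with memory [4]. In their simulations, the log-$p$-value after $n$ trials falls short of $nS_q$ by an offset that builds up while $q$ is being learned.

We ask how long this learning transient has to be. There are two reasons to expect it to be very long. First, $N$ parties with $m$ settings each have $m^N$ setting combinations, and frequencies give no direct estimate for a combination that has not occurred. Second, tomography is unavailable, because neither the dimension nor the measurements are known.

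Earlier work does not settle the question. The simplified PBR protocol [5] shortens the transient by using a list of inequalities chosen in advance. The offset is known for Bernoulli trials [6]. For a given inequality, nearly tight $p$-values are available [7], and a random subset of the setting combinations can suffice [8]. The state-learning theorems of Refs. [9,10] assume known measurements and depend on the dimension, while a device-independent version depends on the Lovász number of an exclusivity graph [11]. The closest result for our purposes is max-norm matrix completion [12]. Together with Tsirelson's theorem [13], it implies that two-party correlators can be estimated to a fixed mean-square error from $O(m)$ trials. However, a log-$p$-value is governed by relative entropy, which is sensitive to rare outcomes. Also, a lower bound for estimation does not exclude a faster way to reject LR.

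In this paper we show that, for any fixed numbers of parties and outcomes, quantum sources of strength at least $S$ need order $1/S^2$ trials *per local setting*. This holds in the limit of many settings, where almost all setting combinations never occur. The protocol is a PBR protocol with a different predictor. Quantum mechanics is used only to guarantee its performance and plays no role in its validity. The matching lower bound applies to all valid protocols. We also show that the scaling changes as soon as Tsirelson's bound is exceeded.

Several ideas are borrowed. The entropy argument and the nested use of boxes come from information causality [14], and random access codes were used to bound learning in Ref. [9]. The predictor is a stochastic block model [15], analyzed by bounding the redundancy of a Bayesian mixture, as in Ref. [16]. The lower bounds use conditioned second moments [17], random sign perturbations [18], and Grothendieck's example of inner products on a sphere [19].

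Section II states and compares the bounds. Section III proves them, with two technical parts deferred to the Appendix.

## II. Comparison of Protocols

There are $N\ge2$ parties, each with $m$ settings and $k\ge2$ outcomes. We write $K=k^N$. The settings are chosen independently and uniformly. A trial has result $x=(s,a)$, where $s$ and $a$ list all the settings and outcomes.

A *source* is a conditional distribution $q(a|s)$, which we identify with $q(x)=m^{-N}q(a|s)$. It is LR if it is a mixture of deterministic local assignments. It is *quantum* if it arises from local measurements on a state of any finite dimension. With natural logarithms and relative entropy $D$, its statistical strength is

$$S_q=\min_{w\ \mathrm{LR}}D(q\|w).\tag{1}$$

A protocol is *valid* if $\mathrm{Prob}(p\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ whenever each trial is LR conditional on the past. We measure performance on $n$ independent trials from $q$ by the *offset*

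$$\Delta(q)=nS_q-\mathbb E_q\ln(1/p).\tag{2}$$

We write $n=tm$, where the positive integer $t$ is the number of trials per local setting.

### A. Frequency-based Protocol

Before trial $j$, a PBR protocol predicts a strictly positive source $q_j$ and finds the LR source $w_j$ minimizing $D(q_j\|w_j)$. It returns

$$p=\min\Big(1,\ \prod_{j=1}^n\frac{w_j(x_j)}{q_j(x_j)}\Big).\tag{3}$$

This is valid for every rule that computes $q_j$ from earlier trials [3, Sec. III C].

We always take $q_j$ to be the Bayesian prediction under a prior on sources. Then $P=\prod_jq_j(x_j)$ is the likelihood averaged over the prior. Since $D(q\|w_j)\ge S_q$, we have

$$\Delta(q)\le D(q^{\otimes n}\|P).\tag{4}$$

This is the sum over trials of a bound in the appendix of Ref. [3].

We use a standard property of the uniform prior on distributions over $d$ symbols. For a sequence of length at most $n$, the averaged likelihood is at least $(n+1)^{-(d-1)}$ times the likelihood under any fixed distribution. We call this the Laplace bound. It holds because the prior gives equal weight to all count vectors, of which there are at most $(n+1)^{d-1}$.

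A separate uniform prior for each $s$ predicts by smoothed frequencies and gives $\Delta(q)\le m^N(K-1)\ln(n+1)$. This guarantee is empty until $n$ exceeds $m^N/S_q$. Similarly, the implementation in Ref. [3] reserves more than $m^NK$ initial trials for learning.

### B. Class-based Protocol

The class-based protocol uses the following prior.

1. Choose an integer $M\ge1$ with probability $1/[M(M+1)]$.
2. For each party, choose a distribution on $M$ classes uniformly, and use it to assign a class independently to each of that party's settings.
3. For each of the $M^N$ combinations of classes, choose a distribution on the $K$ joint outcomes uniformly. Use it at all setting combinations with those classes.

The protocol needs no information about the source, its strength, or the total number of trials.

**Claim 1.** *For all $m$, $t$ and every quantum source $q$, the class-based protocol satisfies*

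$$\Delta(q)\le\Delta_0\equiv4Nm\sqrt{tK\ln k}+K^{Nt}\ln(n+1).\tag{5}$$

*Moreover, for every $\lambda>0$,*

$$\mathrm{Prob}_q\big(\ln(1/p)<nS_q-\Delta_0-\lambda\big)\le\frac{2n[K+\ln^2(nK)]}{\lambda^2}.\tag{6}$$

In particular, fix $S>0$ and $t\ge100N^2K\ln k/S^2$. As $m\to\infty$, the probability that $\ln(1/p)\ge nS_q/2$ tends to one, uniformly over quantum sources with $S_q\ge S$. For $N\ge3$, this happens even though, with probability tending to one, no setting combination occurs twice.

The last term in Eq. (5) is negligible only when $m$ is exponentially large in $t$. Linear scaling in $m$ does not depend on this restriction. In App. 2 we construct, for every $0<\eta\le1$, another PBR protocol that satisfies

$$\Delta(q)\le C\big[n\eta+(m\eta^{-2}+\eta^{-2N})\ln(2/\eta)\big]\tag{7}$$

for all $m$, $n$ and quantum $q$. Here $C$ depends only on $N$ and $k$. Taking $\eta$ proportional to $S$ shows that $m\cdot\mathrm{poly}(1/S)$ trials always suffice for an offset of at most $nS/2$.

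### C. Arbitrary Protocols

**Claim 2.** *Let $m\ge2\times10^6\,t$. For every valid protocol there is a quantum source with*

$$S_q\ge\frac1{6000\sqrt t}\qquad\text{and}\qquad\mathbb E_q\ln(1/p)\le29t.\tag{8}$$

*This holds even if validity is required only for independent, identically distributed LR trials.*

Thus, for $t\le(6000S)^{-2}$, no protocol can guarantee an expected log-$p$-value that grows with $m$, although $nS$ grows linearly.

Let $\Delta^*$ be the infimum, over valid protocols, of the worst offset on quantum sources. Claims 1 and 2 give a square-root law: for every $t$,

$$10^{-4}\sqrt t\ \le\ \liminf_{m\to\infty}\frac{\Delta^*}{m}\ \le\ \limsup_{m\to\infty}\frac{\Delta^*}{m}\ \le\ 4N\sqrt{tK\ln k}.\tag{9}$$

For slightly noisy two-party sources, no limit is needed. Take $N=k=2$, and define $\Delta^*_{\rm noisy}$ by restricting to quantum sources with all $q(a|s)\ge1/400$. The sources used for Claim 2 have this property. Together with App. 2, they show that

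$$10^{-4}\,m\sqrt t\ \le\ \Delta^*_{\rm noisy}\ \le\ Cm\sqrt{t\ln(2t)}\tag{10}$$

throughout the range $1\le t\le m/(2\times10^6)$, with an absolute constant $C$.

### D. Application to Superquantum Sources

Suppose that the parties have shared randomness and arbitrarily many independent copies of a two-party no-signaling box. Write its Clauser-Horne-Shimony-Holt (CHSH) value as $4\cdot2^{-\gamma}$, with $0\le\gamma\le1/2$. Tsirelson's bound $2\sqrt2$ corresponds to $\gamma=1/2$.

**Claim 3.** *Fix $t\ge K$ and let $m$ be a sufficiently large power of two. For every valid protocol, there is a source built from these resources by local operations such that*

$$\Delta(q)\ge\frac{mK}{24000}\Big(\frac tK\Big)^{1/(1+2\gamma)}-5.\tag{11}$$

Above Tsirelson's bound, the exponent of $t$ exceeds $1/2$. Any theory that permits these operations and obeys the square-root law, with any constant, must therefore obey Tsirelson's bound. (A different connection between prediction and quantum bounds on correlations appears in Ref. [20].)

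At Tsirelson's bound the box can be quantum, and Eq. (11) has order $m\sqrt{tK}$. Hence the leading term of Eq. (5) also has the right dependence on $N$ and $k$, up to a factor of order $N\sqrt{\ln k}$.

General no-signaling sources need as many trials as there are setting combinations, up to a constant factor. For large $m$, every valid protocol has a no-signaling source with

$$S_q\ge1/8\qquad\text{and}\qquad\mathbb E_q\ln(1/p)\le n^2/m^N+5.\tag{12}$$

Half of the ideal log-$p$-value is then out of reach for $160<n\le m^N/32$.

## III. Theory

We write $H$ for entropy and $I$ for mutual information, for both classical and quantum systems. Matrix norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### A. Class-based Protocol

We first show that a few trials reveal little about one party's setting. We then use such trials to define the classes.

Fix a party, and let its setting $i$ be uniformly random. Fix joint settings $y_1,\ldots,y_t$ of the other parties. Given $i$, let $Z_1,\ldots,Z_t$ be independent joint outcomes of all parties, with $Z_j$ distributed as $q(\cdot|i,y_j)$. Write $Z=(Z_1,\ldots,Z_t)$. We claim that

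$$I(i;Z)\le2\sqrt{tK\ln k}.\tag{13}$$

To prove this, take $r$ further copies of the shared state, and let the party measure each with setting $i$. Let $A$ be its $r$ outcomes and $B$ the other parties' unmeasured systems in these copies. The state of $B$ does not depend on $(i,Z)$, so $I(Z;B)=0$. Since $A$ is classical, $I(Z;A|B)\le r\ln k$. Strong subadditivity now gives

$$H(Z)\le r\ln k+H(Z|AB)\le r\ln k+\sum_jH(Z_j|AB).\tag{14}$$

We bound each term separately, so the measurements used for different terms need not be compatible. Measuring $B$ with setting $y_j$ and reading $A$ produces $r$ outcomes that, given $i$, are independent copies of $Z_j$. Let $\nu_a$ count the occurrences of $a$ among them. We can predict $Z_j=a$ with probability $(\nu_a+1)/(r+K)$. By data processing, $H(Z_j|AB)$ is at most the expected logarithmic loss of this prediction.

Put $\pi_a=q(a|i,y_j)$. For $\pi_a>0$, the binomial distribution satisfies $\mathbb E[1/(\nu_a+1)\mid i]\le1/[(r+1)\pi_a]$. Jensen's inequality therefore gives

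$$H(Z_j|AB)-H(Z_j|i)\le\mathbb E\ln\frac{(r+K)\pi_{Z_j}}{\nu_{Z_j}+1}\le\ln\frac{r+K}{r+1}\le\frac K{r+1}.$$

Subtracting $H(Z|i)=\sum_jH(Z_j|i)$ from Eq. (14) yields $I(i;Z)\le r\ln k+tK/(r+1)$. The choice $r=\lfloor\sqrt{tK/\ln k}\rfloor$ proves Eq. (13).

Next let the $y_j$ be independent and uniform, and set

$$F_j=I(i;Z_1,\ldots,Z_j\mid y_1,\ldots,y_j).$$

The sequence $F_j$ is nondecreasing and $F_0=0$. For some $0\le j<t$ we thus have $F_{j+1}-F_j\le F_t/t$, and hence

$$F_j+t(F_{j+1}-F_j)\le2F_t\le4\sqrt{tK\ln k}.$$

The left side is an average over $y_1,\ldots,y_j$. Fix values of these settings for which the bound holds. Define the class of setting $i$ to be the random string $(Z_1,\ldots,Z_j)$, which has at most $M=K^{t-1}$ values. The pair $(y_{j+1},Z_{j+1})$ plays the role of a fresh trial.

Carrying this out for each party $l$ gives a channel $T_l(z_l|s_l)$ from settings to classes. Under the joint distribution $q(s,a)\prod_lT_l(z_l|s_l)$, the chain rule turns the preceding bound into

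$$I(s_l;z_l)+t\,I(s_l;a\mid z_l,s_{-l})\le4\sqrt{tK\ln k},\tag{15}$$

where $s_{-l}$ lists the other parties' settings.

The settings remain independent given $z=(z_1,\ldots,z_N)$. Consequently,

$$I(s;a|z)=\sum_lI(s_l;a\mid z,s_1,\ldots,s_{l-1})\le\sum_lI(s_l;a\mid z,s_{-l}).$$

In the last sum we may replace $z$ by $z_l$, since the other classes are independent of $(s_l,z_l,a)$ given $s_{-l}$. With $n=tm$, Eq. (15) implies

$$m\sum_lI(s_l;z_l)+nI(s;a|z)\le4Nm\sqrt{tK\ln k}.\tag{16}$$

It remains to compare this construction with the prior of Sec. II B. Let $\mu_l$ be the distribution of $z_l$, and let $W(a|z)$ be the conditional distribution of $a$ given $z$. For an assignment $c$ of classes to all local settings, put $\mu(c)=\prod_{l,i}\mu_l(c_l(i))$. Applying the Laplace bound to the $N$ class distributions and the $M^N$ outcome distributions gives

$$P\ge e^{-\Gamma}\sum_c\mu(c)\prod_{j=1}^nm^{-N}W\big(a^{(j)}\big|c(s^{(j)})\big).$$

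Here $x_j=(s^{(j)},a^{(j)})$ and

$$\Gamma=\ln[M(M+1)]+\big[N(M-1)+(K-1)M^N\big]\ln(n+1).$$

Each of $3M$, $N(M-1)$ and $(K-1)M^N$ is at most $K^{Nt}/4$, and $1+\ln[M(M+1)]\le3M\ln(n+1)$. Thus $\Gamma+1\le K^{Nt}\ln(n+1)$.

Write the sum over $c$ as an expectation in which the $c_l(i)$ are drawn independently from $T_l(\cdot|i)$, discarding assignments of probability zero. Jensen's inequality gives

$$\ln P\ge-\Gamma-m\sum_lI(s_l;z_l)+\sum_j\big[g(x_j)-N\ln m\big],$$

where $g(s,a)=\sum_z\big[\prod_lT_l(z_l|s_l)\big]\ln W(a|z)$. By Eq. (3),

$$\ln(1/p)\ge-\Gamma-m\sum_lI(s_l;z_l)+\sum_jY_j,\tag{17}$$

where

$$Y_j=g(x_j)-\ln\Big[w_j\big(a^{(j)}\big|s^{(j)}\big)+\frac1{nK}\Big].$$

The quantity in brackets is $1+1/n$ times an LR source, and $\mathbb E_qg=-H(a|z)$. Hence the mean of $Y_j$ conditional on the past is at least

$$S_q+H(a|s)-H(a|z)-1/n=S_q-I(s;a|z)-1/n.$$

Equations (16) and (17) now prove Eq. (5).

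Finally, $\mathbb E_qg^2\le\mathbb E\ln^2W(a|z)\le K$, because $u\ln^2u\le1$ on $[0,1]$. The conditional variance of $Y_j$ is therefore at most $2K+2\ln^2(nK)$. Chebyshev's inequality for the sum of the conditionally centered $Y_j$ proves Eq. (6). This completes the proof of Claim 1.

### B. Arbitrary Protocols

All our lower bounds use one comparison. Let $w_0$ be LR, and put a prior on a family of sources $q_\theta=w_0(1+f_\theta)$. Let $\Lambda$ be the likelihood ratio of the resulting $n$-trial mixture to $w_0^{\otimes n}$. For independent $\theta,\theta'$ drawn from the prior,

$$\chi\equiv\mathbb E_{w_0}\Lambda^2=\mathbb E_{\theta,\theta'}\big(1+\mathbb E_{w_0}[f_\theta f_{\theta'}]\big)^n.\tag{18}$$

Validity implies $\mathbb E_{w_0}p^{-1/2}\le2$. Under the mixture, Jensen's inequality gives $\mathbb E\ln(p^{-1/2}/\Lambda)\le\ln2$ and $\mathbb E\ln\Lambda\le\ln\chi$. Adding these, we find that some source in the family satisfies

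$$\mathbb E_{q_\theta}\ln(1/p)\le2\ln(2\chi).\tag{19}$$

For Claim 2 it suffices to treat two parties, Alice and Bob, with outcomes $a,b=\pm1$. Other parties can report constants, and unused outcomes can be identified with $+1$ in the Bell inequality below.

Let $r=\max(12,\lceil\sqrt{6t}\rceil)$. Then $r\le12\sqrt t$, $t\le r^2/6$ and $m\ge10^4r^2$. Given two lists of unit vectors $u_1,\ldots,u_m$ and $v_1,\ldots,v_m$ in $\mathbb R^r$, define

$$q(a,b|i,j)=\tfrac14\big(1+0.99\,ab\;u_i\cdot v_j\big).\tag{20}$$

Tsirelson's theorem [13] realizes any such inner products as correlations of unbiased binary measurements on a maximally entangled state. Adding 1% white noise gives Eq. (20), so this source is quantum.

Call a list $(u_i)$ *good* if $\Sigma_u=m^{-1}\sum_iu_iu_i^T$ has all its eigenvalues in $[0.95/r,\,1.05/r]$ and

$$m^{-1}\sum_i|h\cdot u_i|\le\sqrt{0.8/r}\quad\text{for every unit vector }h.\tag{21}$$

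We show in App. 1 that a list of independent uniform vectors is good with probability at least $1/2$. Our prior draws the two lists independently in this way, each conditioned on being good.

To bound the strength, consider the Bell function $\phi=ab\,u_i\cdot v_j$. For a deterministic LR assignment, its mean is the inner product of $m^{-1}\sum_ia_iu_i$ and $m^{-1}\sum_jb_jv_j$. By Eq. (21), this is at most $b_0=0.8/r$. On the other hand,

$$J\equiv\mathbb E_q\phi^2=\mathrm{tr}(\Sigma_u\Sigma_v)\ge0.9/r,\qquad\mathbb E_q\phi=0.99J.$$

It follows that $\mathbb E_q(\phi-b_0)\ge J/10$ and $\mathbb E_q(\phi-b_0)^2\le J$.

The positive function $R=1+(\phi-b_0)/20$ has mean at most one under every LR source. Jensen's inequality implies $S_q\ge\mathbb E_q\ln R$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$S_q\ge\frac J{200}-\frac J{400}\ge\frac1{500r}.\tag{22}$$

To bound $\chi$, take $w_0$ uniform. We need the following estimate, also proved in App. 1. For independent uniform unit vectors $u,u'$ and a real matrix $A$,

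$$\mathbb E\exp(u^TAu')\le\exp\big(\|A\|_F^2/r^2\big)\qquad\text{if }\|A\|\le r/2.\tag{23}$$

Use primes for the second draw from the prior, and put $V=m^{-1}\sum_jv_jv_j'^T$. When both lists are good, Cauchy-Schwarz gives $\|V\|\le2/r$. Removing the conditioning of the four lists costs at most a factor of 16, so

$$\chi\le16\,\mathbb E\Big[\mathbf 1_{\|V\|\le2/r}\exp\Big(0.99^2\,t\sum_iu_i^TVu_i'\Big)\Big].$$

All vectors are now independent and uniform. On the indicated event, $t\|V\|\le r/3$. Averaging over the $u_i,u_i'$ with Eq. (23) and using $t\le r^2/6$ gives

$$\chi\le16\,\mathbb E\big[\mathbf 1_{\|G\|\le\sqrt m/2}\;e^{\|G\|_F^2/2}\big],\qquad G=\frac{r\sqrt m}4V.\tag{24}$$

Let $X$ be an independent $r\times r$ matrix of standard Gaussians. For fixed $G$ with $\|G\|\le\sqrt m/2$, shifting the Gaussian density gives

$$\mathbb E_X\big[\mathbf 1_{\|X\|\le2\sqrt m}\,e^{\mathrm{tr}(X^TG)}\big]=e^{\|G\|_F^2/2}\,\mathrm{Prob}\big(\|X+G\|\le2\sqrt m\big)\ge\tfrac12e^{\|G\|_F^2/2}.$$

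The last step uses $\mathrm{Prob}(\|X\|_F>\sqrt m)\le r^2/m$.

Insert this in Eq. (24) and drop the restriction on $G$. We have $\mathrm{tr}(X^TG)=\sum_jv_j^TAv_j'$ with $A=rX/(4\sqrt m)$, and the restriction on $X$ ensures $\|A\|\le r/2$. A second application of Eq. (23) yields

$$\chi\le32\,\mathbb E\,e^{\|X\|_F^2/16}=32\,(8/7)^{r^2/2}.$$

For $r\ge12$ this implies $2\ln(2\chi)\le r^2/5$. Equations (19) and (22), with $r\le12\sqrt t$, prove Claim 2.

### C. Superquantum Sources

We use the following construction from Ref. [14]. Let $r$ be a power of two. Alice is given signs $\sigma_1,\ldots,\sigma_r$, and Bob is given an index $c$. With the boxes of Sec. II D and no communication, they can produce signs $a,b$ satisfying

$$\mathbb E[ab]=\beta\sigma_c,\qquad\beta=r^{-\gamma}.\tag{25}$$

Alice's sign is the one-bit message of that reference, and Bob's is the parity of his box outputs. Multiplying both by a shared random sign makes them unbiased.

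Choose the least power of two $r$ with $r^{1+2\gamma}\ge900t/K$, and let $m$ be a multiple of $2r$. Regard Alice's and Bob's outcomes as a sign together with a *tag* that has $\lfloor k/2\rfloor$ values. If $k$ is odd, the remaining outcome is never produced and is identified with another one in the Bell inequality. Every other party's outcome is a tag with $k$ values. The number of tag combinations $z=(z_1,\ldots,z_N)$ is $K'\ge K/9$.

Half of Bob's settings are *check* settings. The rest are *code* settings, divided into $r$ equal groups indexed by $c$. For an array of signs $\sigma_{i,c,z}$, define a source $q_\sigma$ as follows.

- The parties share a uniform $z$. Everyone except Bob reports their own tag.
- At setting $i$, Alice uses the string $(\sigma_{i,c,z})_{c=1}^r$ in Eq. (25) and reports $a$.
- At a code setting in group $c$, Bob uses index $c$ and reports $z_2$ and $b$. At a check setting, he reports $z_1$ and a fair coin.

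The checks prevent an LR model from using Alice's tag to encode her setting.

Let $f_\sigma=ab\,\sigma_{i,c,z}$ at code settings, where $z$ is read from the reported tags, and let $f_\sigma=0$ at check settings. Then $q_\sigma=w_0(1+\beta f_\sigma)$, where $w_0$ is the LR source with the same tags and independent fair signs. Define

$$\phi=f_\sigma-\mathbf 1\{\text{check setting, and Alice's and Bob's tags differ}\}.$$

We have $|\phi|\le1$ and $\mathbb E_{q_\sigma}\phi=\beta/2$.

Consider a deterministic LR assignment that fails a check with conditional probability $\delta$. There is then a tag $z_1^*$ that Alice reports on all but a fraction at most $\delta$ of her settings. Conditional on a code setting, the mean of $f_\sigma$ is therefore at most

$$\delta+\frac1m\sum_i\Big|\sum_{c,z'}\omega_{c,z'}\,\sigma_{i,c,(z_1^*,z')}\Big|.\tag{26}$$

Here $\omega_{c,z'}$ is the conditional mean of $b$ times the indicator that Bob's group is $c$ and that parties $2,\ldots,N$ report the tags $z'$. These weights do not depend on $i$, and $\sum_{z'}|\omega_{c,z'}|\le1/r$ for each $c$.

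By convexity, Eq. (26) is largest when each $c$ has a single nonzero weight, equal to $\pm1/r$. The number of such choices, including the choice of $z_1^*$, is independent of $m$. For uniformly random $\sigma$, each resulting average over $i$ converges in probability to the mean absolute average of $r$ fair signs. Since $r$ is even, this mean is

$$2^{-r}\binom r{r/2}\le\sqrt{\frac2{\pi r}}<0.8\beta.$$

For large $m$, with probability at least $1/2$ over $\sigma$, every LR source thus satisfies

$$\mathbb E\phi\le\tfrac12(\delta+0.8\beta)-\tfrac12\delta=0.4\beta.$$

Condition $\sigma$ on this event. Every LR source is then at $\ell_1$ distance at least $\beta/10$ from $q_\sigma$. Pinsker's inequality gives $S_{q_\sigma}\ge\beta^2/200$.

Before conditioning, $\mathbb E_{w_0}[f_\sigma f_{\sigma'}]$ is half the average of $mrK'$ independent fair signs. Equation (18) and $\cosh x\le e^{x^2/2}$ give $\chi\le4\exp[n^2\beta^4/(8mrK')]$. By Eq. (19) and the choice of $r$, some source in the family has

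$$\mathbb E\ln(1/p)\le5+n\beta^2\,\frac{9t}{4Kr^{1+2\gamma}}\le5+\frac{n\beta^2}{400}.$$

Its offset is at least $n\beta^2/400-5$. Minimality of $r$ gives $\beta^2\ge(t/K)^{-2\gamma/(1+2\gamma)}/60$, which proves Claim 3.

For Eq. (12), use binary outcomes and the no-signaling sources

$$q_\sigma(a|s)=2^{-N}(1+\sigma_s\,a_1\cdots a_N),$$

with independent fair signs $\sigma_s$. The Bell function $\sigma_sa_1\cdots a_N$ has mean one. By Hoeffding's inequality and a union bound, its LR maximum exceeds $1/2$ with probability at most $2^{Nm}e^{-m^N/8}$. This is below $1/2$ for large $m$. Conditioning on the complementary event gives $S_{q_\sigma}\ge1/8$ and, with $w_0$ uniform, $\chi\le4\exp[n^2/(2m^N)]$. Equation (19) finishes the proof.

## IV. Conclusion

Dispensing with a predetermined Bell inequality has an unavoidable cost, but for quantum sources it is set by the number of local settings. With many settings, the optimal offset has order $\sqrt{nm}$, and the transient lasts for order $m/S^2$ trials. A PBR protocol attains both orders, and giving up protection against the memory loophole does not improve them. The exponent is specific to quantum mechanics in the sense that any box above Tsirelson's bound increases it.

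These results concern numbers of trials. We have not given efficient algorithms for the predictors or optimized the constants. We also leave open the factor $N\sqrt{\ln k}$ between Eqs. (5) and (11), and whether the square-root law holds for all quantum sources when $t$ grows as a power of $m$. Equation (10) answers the latter question, up to a logarithm, for noisy two-party sources with binary outcomes.

## Appendix

### 1. Random Unit Vectors

Let $u$ be uniform on the unit sphere of $\mathbb R^r$, and let $g,g'$ be independent standard Gaussian vectors. For a unit vector $h$, the odd moments of $h\cdot u$ vanish, and

$$\mathbb E(h\cdot u)^{2j}=\frac{(2j-1)!!}{r(r+2)\cdots(r+2j-2)}\le\mathbb E\big(h\cdot g/\sqrt r\big)^{2j}.$$

Replacing $u$ by $g/\sqrt r$ therefore cannot decrease the exponential moment of a linear function. Doing this for both vectors gives

$$\mathbb E\,e^{u^TAu'}\le\mathbb E\,e^{g^TAg'/r}=\prod_i(1-\alpha_i^2/r^2)^{-1/2},$$

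where the $\alpha_i$ are the singular values of $A$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/4]$, Eq. (23) follows.

Now let $r\ge12$ and $m\ge10^4r^2$. We have $\mathbb E\|\Sigma_u-\mathbb 1/r\|_F^2\le1/m$. By Markov's inequality, the eigenvalue condition for a good list fails with probability at most $400r^2/m\le0.04$.

For Eq. (21), Hölder's inequality gives $(\mathbb E|g|)^2\ge(\mathbb E|g|^2)^3/\mathbb E|g|^4=r^2/(r+2)$. Because $\mathbb E|g|\,\mathbb E|h\cdot u|=\sqrt{2/\pi}$, it follows that $\mathbb E|h\cdot u|\le\sqrt{0.75/r}$. Define

$$\Phi=\sup_{|h|\le1}\Big(m^{-1}\sum_i|h\cdot u_i|-\mathbb E|h\cdot u|\Big)\ge0.$$

Symmetrization bounds $\mathbb E\Phi$ by $2\,\mathbb E\sup_hm^{-1}\sum_i\epsilon_i|h\cdot u_i|$, with independent fair signs $\epsilon_i$. The contraction principle [21] states that applying a 1-Lipschitz function to each term cannot increase such an expected supremum. Thus

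$$\mathbb E\Phi\le2\,\mathbb E\Big|m^{-1}\sum_i\epsilon_iu_i\Big|\le2/\sqrt m.$$

Failure of Eq. (21) requires $\Phi>0.028/\sqrt r$, which has probability at most $72\sqrt{r/m}<0.21$. A list is therefore good with probability greater than $1/2$.

### 2. Bounds for All Numbers of Settings

We approximate quantum sources by tensors of low rank and then use a standard covering argument for such tensors, as in Ref. [22].

Give arrays $f(a|s)$ the norm $\|f\|_2^2=m^{-N}\sum_{s,a}f(a|s)^2$. They form a tensor product of $N$ Euclidean spaces of dimension $mk$, and every source has norm at most one.

Single out a party and purify the state. In terms of that party's measurement operators and the joint operators of the others,

$$q(a,b|i,y)=\langle A_{a|i}\psi,\,B_{b|y}\psi\rangle,$$

with $\sum_a|A_{a|i}\psi|^2\le1$ and $\sum_b|B_{b|y}\psi|^2\le1$. In orthonormal coordinates, the matrix of $q$ across this cut is thus a product of two matrices of Frobenius norm at most one. Its singular values sum to at most one. Discarding all but the largest $\rho$ gives squared error at most $1/\rho$.

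Take $\rho=\min(\lceil N/\eta^2\rceil,mk)$, and project each party's space onto its leading $\rho$ singular vectors. These projections commute, so the total squared error is at most the sum of the individual ones, which is at most $\eta^2$. The projected array has the form $(V_1\otimes\cdots\otimes V_N)G$. Each $V_l$ is an $mk\times\rho$ matrix of operator norm at most one, and $G$ has $\rho^N$ entries and norm at most one.

A unit ball in a $d$-dimensional normed space has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$ for $\varepsilon\le1$. Apply this to the $N+1$ factors with $\varepsilon=\eta/(N+1)$. Every quantum source is then within $2\eta$ of one of at most $e^L$ arrays, where

$$L=(\rho^N+Nmk\rho)\ln\frac{3(N+1)}\eta.$$

For each array within $2\eta$ of some quantum source, choose one such source. Every quantum $q$ is within $4\eta$ of a chosen source $\tilde q$. The smoothed source $\hat q(a|s)=(1-\eta)\tilde q(a|s)+\eta/K$ is within $5\eta$ of $q$. Bounding relative entropy by the chi-squared divergence gives

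$$D(q\|\hat q)\le(K/\eta)(5\eta)^2=25K\eta.$$

With the uniform prior on the sources $\hat q$, Eq. (4) yields $\Delta(q)\le L+25Kn\eta$. This proves Eq. (7).

For Eq. (10), choose the $\tilde q$ among the noisy sources and omit the smoothing. Then $D(q\|\tilde q)\le400(4\eta)^2$. For $N=k=2$ we also have $\rho^2\le2m\rho$, so

$$\Delta(q)\le C\big[n\eta^2+m\eta^{-2}\ln(2/\eta)\big].$$

Taking $\eta^4=\ln(2t)/t$ gives the stated upper bound.
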